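# Inverse-Ackermann Lower Bounds for the Spanning Tree Optimality Conditions of Hamiltonian Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian path $H$ in a graph with $n$ vertices and $m$ edges is shortest if some vertex penalties make it a shortest spanning tree. Libura described these penalties by $O(mn)$ linear inequalities. With auxiliary variables $O(m\,\alpha(m,n))$ inequalities suffice, where $\alpha$ is the inverse Ackermann function.

We show that the factor $\alpha$ is necessary in the worst case. Whenever $2n\le m\le n(n-1)/2$, there is a graph for which every linear description of the weights making $H$ a shortest spanning tree has at least $m\,\alpha(m,n)/18$ inequalities, whatever auxiliary variables and equations it uses. For certain graphs of maximum degree 3 with fixed weights 1 and 2, the set of optimal penalties alone requires $\Omega(n\,\alpha(n,n))$ inequalities, both for paths and for tours. Up to constant factors, the same bounds hold for the total dimension of second-order cone descriptions and of semidefinite descriptions with blocks of bounded order.

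## 1. Introduction

Sensitivity analysis asks for which data a known solution stays optimal. For a hard problem one usually settles for sufficient optimality conditions taken from a relaxation. Libura [6] did this for the shortest Hamiltonian path and traveling salesman problems. He looks for vertex penalties, in the sense of Held and Karp [5], under which the given path is a shortest spanning tree. The edge tolerances of that tree then bound those of the path from below.

The suitable penalties form a polyhedron $P(C)$, where $C$ is the weight matrix. Its description in [6] has $O(mn)$ inequalities, and solving this system took almost all of the computing time reported there. Different points of $P(C)$ give different tolerance bounds, so a small description of the whole polyhedron is useful. One might hope for size $O(m)$, since the tree is a path and its optimality can be tested in $O(m)$ time [6].

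In this paper we show that the worst-case size is $\Theta(m\,\alpha(m,n))$. The upper bound follows directly from a construction of Tarjan. Our contribution is the lower bound, which is proved in two settings:

(i) at every density $m\ge 2n$, for descriptions whose right-hand sides depend affinely on the weights and whose other coefficients do not depend on them, as in [6];

(ii) on graphs of maximum degree 3, for descriptions tailored in any way to one fixed weight matrix.

Bounds of this order were known for computations restricted to semigroup operations [2, 9]. Ours allow arbitrary real coefficients, and equations and auxiliary variables are free. They also apply to second-order cone constraints and to semidefinite constraints of bounded order. For these polyhedra we know of no published superlinear lower bound, even for linear descriptions.

Section 2 defines the descriptions considered and relates them to matrix decompositions. Section 3 reviews earlier work and proves the lower bound for the optimality conditions of a path. Section 4 transfers it to penalties for paths and tours. Section 5 discusses the scope of the results.

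## 2. Notation and preliminary results

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $m\ge n$ edges, containing the path $H=\{(1,2),\dots,(n-1,n)\}$. The path edge $(u,u+1)$ is identified with the number $u$. The other edges are called *chords*. We write $[a,b]$ for an interval of integers, empty if $a>b$, and $\mathbf 1\{\cdot\}$ for the indicator of a condition.

For a chord $e=(i,j)$ with $i<j$ let $U(e)=[i,j-1]$. The path $H$ is a shortest spanning tree exactly when the weight vector lies in

$$K(G)=\{c\in\mathbf R^E:\ c(e)\ge c(u)\ \text{ for all chords } e \text{ and all } u\in U(e)\}. \tag{1}$$

For weights $C=(c(i,j))$ and penalties $p\in\mathbf R^n$, put $c^p(i,j)=c(i,j)+p(i)+p(j)$ and

$$P(C)=\{p\in\mathbf R^n:\ c^p\in K(G)\}. \tag{2}$$

This is system (24) of [6]. If $H$ is a shortest Hamiltonian path from 1 to $n$, then $P(C)$ consists of the penalties that close the duality gap.

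We use the Ackermann function of [12]:

$$A(1,j)=2^j,\qquad A(i,0)=2,\qquad A(i,j)=A(i-1,A(i,j-1))\qquad(i\ge2,\ j\ge1).$$

Its inverse is $\alpha(m,n)=\min\{i\ge1: A(i,\lfloor m/n\rfloor)>\log_2 n\}$.

A *formulation* of a set $R$ is a representation

$$R=\{\pi(w):\ w\in\mathcal A,\ \ \sigma_t(w)\in\Gamma_t\ \text{ for } t=1,\dots,r\}. \tag{3}$$

Here $\mathcal A$ is an affine space, the maps $\pi,\sigma_t$ are affine, the $\Gamma_t$ are closed convex cones, and all dimensions are finite. The *size* of (3) is $\sum_t\dim\Gamma_t$. For an integer $h\ge1$, the formulation has *height at most* $h$ if no $\Gamma_t$ has a strictly decreasing sequence of $h+2$ nonempty faces.

A linear formulation is one in which every $\Gamma_t$ is a half-line. Its height is 1 and its size is the number of inequalities. Second-order cones of any dimension give height at most 2. Semidefinite blocks of order at most $h$, and arbitrary cones of dimension at most $h$, give height at most $h$.

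A *triangular pattern of length* $s$ in a nonnegative matrix $M$ consists of rows $\rho_1,\dots,\rho_s$ and columns $J_1,\dots,J_s$ such that $M(\rho_i,J_i)>0$ for all $i$, and $M(\rho_i,J_l)=0$ for $i<l$.

The following proposition is a form of the factorization theorem of Yannakakis [14] and of Gouveia, Parrilo and Thomas [4]. The use of chains of faces in lower bounds for products of cones is also known; see Saunderson [8].

**Proposition 1.** Let $R$ have a formulation of size $s$ and height at most $h$. Take finitely many points $x_J\in R$ and finitely many affine functions $\ell_\rho$, each with minimum 0 on $R$. Then the matrix $M(\rho,J)=\ell_\rho(x_J)$ is a sum of nonnegative matrices $M_t$ such that $\sum_t\operatorname{rank}M_t\le s$ and no $M_t$ has a triangular pattern longer than $h$.

**Proof.** Let $Q$ be the set of feasible $w$ in (3), and let $w_0$ be a relative interior point of $Q$. Let $F_t$ be the face of $\Gamma_t$ having $\sigma_t(w_0)$ in its relative interior. Then $\sigma_t(Q)\subseteq F_t$. We may therefore replace $\mathcal A$ by the affine hull of $Q$, and $\Gamma_t$ by $F_t$ regarded as a cone in its linear span. Slater's condition now holds at $w_0$.

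Conic duality gives vectors $a_t(\rho)$ in the dual cone of $F_t$ such that

$$\ell_\rho(\pi(w))-\sum_t\langle a_t(\rho),\sigma_t(w)\rangle$$

is nonnegative on the affine hull of $Q$. This affine function must be constant there. Evaluating it at a minimizer of $\ell_\rho\circ\pi$ on $Q$ shows that the constant is 0.

Choose $w_J\in Q$ with $\pi(w_J)=x_J$, and put $M_t(\rho,J)=\langle a_t(\rho),\sigma_t(w_J)\rangle$. These matrices are nonnegative, their sum is $M$, and $\operatorname{rank}M_t\le\dim\Gamma_t$.

Given a triangular pattern in $M_t$, intersect $F_t$ successively with $a_t(\rho_1)^\perp,a_t(\rho_2)^\perp,\dots$. Each intersection is a nonempty face of $\Gamma_t$. The point $\sigma_t(w_{J_i})$ survives the first $i-1$ steps and is removed by step $i$. Hence the length of the pattern is at most $h$. □

## 3. Optimality conditions for a spanning tree which is a path

We first recall the upper bound. A *transmuter* is an acyclic digraph containing a source for each tree edge and a sink for each chord, in which the sink of $e$ is reachable from the source of $u$ exactly when $u\in U(e)$. Tarjan [10, 11] showed that every spanning tree has a transmuter with $O(m\,\alpha(m,n))$ vertices and arcs.

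**Proposition 2.** Both $K(G)$ and $P(C)$ have linear formulations of size $O(m\,\alpha(m,n))$.

**Proof.** Introduce a variable $y_v$ for each vertex $v$ of a transmuter. At the vertex representing an edge, set the variable equal to the weight of that edge. For each arc $(v,w)$ require $y_v\le y_w$. These conditions imply (1).

Conversely, let $c\in K(G)$. Give each additional vertex the largest weight of a tree edge whose source reaches it, or $\min_e c(e)$ if there is none. All arc inequalities then hold. For $P(C)$, substitute $c^p$ for $c$. □

For complete graphs this replaces the roughly $n^3/6$ inequalities of [6] by $O(n^2)$.

Transmuters themselves cannot be made smaller in the worst case. Inverse-Ackermann lower bounds were proved by Tarjan [9] for monotone networks and by Chazelle and Rosenberg [2] for off-line interval sums in a semigroup. Such bounds need not survive a change of model. In a formulation, for instance, all interval sums can be defined by equations at no cost. Comparisons also help: all tolerances of a shortest spanning tree can be found in linear expected time [3], and deterministically in $O(m\log\alpha(m,n))$ time [7].

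The cone $K(G)$ is dual to the cone of feasible directions of the spanning tree polytope at $H$. Formulations of such cones for other polyhedra were studied by Walter and Weltge [13]. For the whole spanning tree polytope of the complete graph, a lower bound $\Omega(n^3/\log^7n)$ was recently proved [15]. By Proposition 2 that bound does not carry over to $K(G)$. Like [15], we use the values of the terms of a factorization as well as their zero patterns.

Our graphs are built from an auxiliary rooted forest, whose *nodes* will stand for edges of $H$. Write $u\preceq v$ if $u$ lies in the subtree of $v$, and $u\prec v$ if in addition $u\ne v$. Number the nodes in postorder. The subtree of $v$ is then an interval

$$D(v)=[\lambda(v),v].$$

Two such intervals are nested or disjoint. Any two ancestors of one node are comparable, and on them $\preceq$ agrees with $\le$.

A *$k$-layered system* consists of such a forest, a level $\operatorname{lev}(v)\in[1,k]$ for each node, and an indexed family of *threads*. A thread is a sequence $I=(u_1,\dots,u_k)$ with $u_1\prec\dots\prec u_k$ and $\operatorname{lev}(u_j)=j$. We require:

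**(L1)** If $(u_1,\dots,u_k)$ is a thread and $u_j\prec y\preceq u_k$, then $\operatorname{lev}(y)>j$.

**(L2)** For each $j<k$, different threads have different pairs $(u_j,u_{j+1})$.

Put $U(I)=[u_1,u_k]$, so that $U(I)\subseteq D(u_k)$. By (L1), $u_j$ is the last node of level $j$ on the forest path from $u_1$ to $u_k$. Hence, for $k\ge2$, different threads have different intervals.

The recursion in the next lemma is of the kind customary in inverse-Ackermann lower bounds [1, 2, 9]. Define $N(1,d)=N(k,0)=2$ and

$$N(k,d)=N(k,d-1)\cdot N\bigl(k-1,N(k,d-1)\bigr)\qquad(k\ge2,\ d\ge1).$$

**Lemma 1.** For $k\ge1$ and $d\ge0$ there is a $k$-layered system $\Sigma(k,d)$ with $N(k,d)-1$ nodes and $d\,N(k,d)/2$ threads. Moreover,

$$2^dN(k,d)\le A(k+1,d). \tag{4}$$

**Proof.** We construct a tree with $N(k,d)/2$ leaves in which every other node has two children. The leaves will be exactly the nodes of level 1, and $d$ threads will start at each leaf. If $k=1$ or $d=0$, take a single node carrying $d$ threads.

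Otherwise let $x=N(k,d-1)$. Take $\Sigma(k-1,x)$ as the upper part and raise all its levels by one. Below each of its leaves $w$ attach two copies of $\Sigma(k,d-1)$, keeping their threads. There are now $x$ leaves below $w$, and $x$ threads of the upper part start at $w$. Prefix each of these threads with a different one of these leaves. The numbers of leaves and threads are as required.

The retained threads satisfy (L1) by induction. For a prefixed thread, (L1) with $j=1$ holds because only leaves have level 1. For $j\ge2$ it is inherited from the upper part.

Two retained threads satisfy (L2), either by induction or because they lie in different copies. Two prefixed threads have different first nodes, and for $j\ge2$ they inherit (L2) from the upper part. Finally, $u_{j+1}$ lies in the upper part for a prefixed thread and outside it for a retained one. Thus (L2) holds.

Inequality (4) is immediate if $k=1$ or $d=0$. Otherwise $x$ is a power of two with $x\ge2^d$, so $2^dx\le x^2\le2^x$. By induction,

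$$2^dN(k,d)\le 2^xN(k-1,x)\le A(k,x)\le A(k,A(k+1,d-1))=A(k+1,d).\qquad\square$$

Fix a $k$-layered system with $k\ge2$ and $\mu$ threads. We associate a matrix $M$ with it. The rows are the $(k-1)\mu$ pairs $\rho=(I,j)$, where $I=(u_1,\dots,u_k)$ is a thread and $1\le j<k$. For such a row write

$$u_\rho=u_j,\qquad z_\rho=u_{j+1},\qquad v_\rho=u_k,\qquad U_\rho=U(I).$$

The columns are the empty set and all intervals $J=[a,b]$ with $a\in D(b)$. The entries are

$$M(\rho,J)=\mathbf 1\{u_\rho\in J\}-\mathbf 1\{U_\rho\subseteq J\}\in\{0,1\}. \tag{5}$$

The rank of $M$ is at most $\mu$ plus the number of nodes, so rank alone gives only a linear bound. We will instead cut the terms of any nonnegative decomposition of $M$ into a few pieces each, and assemble from these pieces $(k-1)\mu$ linearly independent functions. The next lemma bounds the number of cuts.

Let $0\le M'\le M$ entrywise. Call a row $\rho$ *active* in $M'$ if $M'(\rho,J)>0$ for some column $J$ with $z_\rho\notin J$. Call it *critical* in $M'$ if it is active and also $M'(\rho,J)>0$ for some column $J\supseteq D(z_\rho)$.

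**Lemma 2.** If $M'$ has no triangular pattern longer than $h$, then $z_\rho$ takes at most $h^2$ values on the rows critical in $M'$.

**Proof.** Choose one critical row for each value. For each chosen row $\rho$ fix columns $J_\rho^-\not\ni z_\rho$ and $J_\rho^+\supseteq D(z_\rho)$ at which this row of $M'$ is positive.

By (5), $J_\rho^-=[a,b]$ contains $u_\rho$. Since $J_\rho^-\subseteq D(b)$, we have $u_\rho\preceq b$. Since $z_\rho\notin J_\rho^-$, we have $b<z_\rho$, and hence $b\prec z_\rho$. Therefore

$$y\prec z_\rho\quad\text{for all } y\in J_\rho^-. \tag{6}$$

Define a strict partial order on the chosen rows by $\rho\sqsubset\rho'$ if $v_\rho\prec z_{\rho'}$. It is irreflexive and transitive because $z_\rho\preceq v_\rho$ for every row.

If $\rho\sqsubset\rho'$, then $U_\rho\subseteq D(z_{\rho'})\subseteq J_{\rho'}^+$, so $M'(\rho,J_{\rho'}^+)=0$. A chain, together with its columns $J^+$, is thus a triangular pattern. It has at most $h$ elements.

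Now let $\rho,\rho'$ be incomparable, with $z_\rho<z_{\rho'}$. We claim that $M'(\rho',J_\rho^-)=0$. Otherwise $u_{\rho'}\in J_\rho^-$, and (6) gives

$$u_{\rho'}\prec z_\rho\prec z_{\rho'}.$$

By (L1) for the thread of $\rho'$, $\operatorname{lev}(z_\rho)\ge\operatorname{lev}(z_{\rho'})$. On the other hand, $v_\rho$ and $z_{\rho'}$ are both ancestors of $z_\rho$, and $\rho\not\sqsubset\rho'$. Hence $z_\rho\prec z_{\rho'}\preceq v_\rho$. By (L1) for the thread of $\rho$, $\operatorname{lev}(z_{\rho'})>\operatorname{lev}(z_\rho)$. This contradiction proves the claim.

An antichain, listed by decreasing $z_\rho$ and taken with its columns $J^-$, is therefore a triangular pattern too. A partial order whose chains and antichains have at most $h$ elements has at most $h^2$ elements. □

**Lemma 3.** Let $M=\sum_tM_t$, where the $M_t$ are nonnegative and have no triangular pattern longer than $h$. Then

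$$(1+h^2)\sum_t\operatorname{rank}M_t\ \ge\ (k-1)\mu. \tag{7}$$

**Proof.** *Step 1 (Cutting the terms).* For a row $\rho$, let $X_\rho$ be the set of $t$ for which $\rho$ is active but not critical in $M_t$. Let $Y_\rho$ be the set of $t$ for which it is critical. Define a function on the columns by

$$g_\rho(J)=\sum_{t\in X_\rho}M_t(\rho,J)+\mathbf 1\{z_\rho\notin J\}\sum_{t\in Y_\rho}M_t(\rho,J).$$

The term with index $t$ lies either in the row space of $M_t$ or in the image of that space under multiplication by a function $J\mapsto\mathbf 1\{z\notin J\}$. By Lemma 2, at most $h^2$ nodes $z$ occur for a given $t$. So the dimension of the span of all $g_\rho$ is at most the left-hand side of (7). It remains to prove that the $g_\rho$ are linearly independent.

*Step 2 (Known values).* We have

$$g_\rho(J)=\mathbf 1\{u_\rho\in J,\ z_\rho\notin J\} \tag{8}$$

in each of the following cases.

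(a) $u_\rho\notin J$ or $U_\rho\subseteq J$. Then $M(\rho,J)=0$, so every $M_t(\rho,J)$ vanishes. Both sides of (8) are 0.

(b) $z_\rho\notin J$. Then $M_t(\rho,J)=0$ whenever $\rho$ is not active in $M_t$. Hence $g_\rho(J)=M(\rho,J)=\mathbf 1\{u_\rho\in J\}$.

(c) $D(z_\rho)\subseteq J$. The terms with $t\in X_\rho$ vanish because $\rho$ is not critical in them. The remaining terms are multiplied by 0. Both sides of (8) are 0.

*Step 3 (Four test columns).* Order the rows $\rho=(I,j)$ by $j$ and, for equal $j$, by $v_\rho$. Break ties arbitrarily. Fix a row $\rho'=(I',j')$ and denote its three nodes by $u',z',v'$. Let $w'$ be the child of $z'$ with $u'\preceq w'$. Define the linear functional

$$\varphi_{\rho'}(g)=g([\lambda(u'),w'])-g([u'+1,w'])-g([\lambda(u'),v'])+g([u'+1,v']).$$

All four intervals are columns; the second may be empty. Each of them, $J=[a,b]$, has the property

$$y\in J\ \text{ and }\ D(y)\not\subseteq J\quad\Longrightarrow\quad\operatorname{lev}(y)>j'. \tag{9}$$

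Indeed, the hypothesis gives $\lambda(y)<a\le y$. If $a=u'+1$, then $\lambda(y)\le u'<y$, so $u'\prec y$. If $a=\lambda(u')$, then $D(u')$ and $D(y)$ intersect and $D(y)$ begins earlier, so again $u'\prec y$. Also $y\in J\subseteq D(v')$. Now (L1) for $I'$ gives (9).

Let $\rho=(I,j)$, with nodes $u,z,v$, be equal to $\rho'$ or precede it. We claim that (8) holds for $\rho$ at each of the four columns $J$. By Step 2 we may assume that $u,z\in J$ and $D(z)\not\subseteq J$, and it suffices to show that $U_\rho\subseteq J$.

Applying (9) to $z$ gives $j+1>j'$. By the ordering of the rows, $j=j'$ and $v\le v'$. Applying (9) to $u$ now gives $D(u)\subseteq J$, so $J$ contains the left end of $U_\rho$.

If $J$ ends at $v'$, it also contains $v$. If $J$ ends at $w'$, then $z\preceq w'\prec z'$. Since $z$ and $z'$ have the same level, (L1) for $I$ excludes $z'\preceq v$. Both $v$ and $z'$ are ancestors of $z$, so $v\prec z'$. Thus $v\preceq w'$, and again $v\in J$. The claim follows.

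*Step 4 (Independence).* For $\rho$ as in Step 3, we have $g_\rho([a,b])=\mathbf 1\{a\le u\le b<z\}$ at the four columns. Consequently

$$\varphi_{\rho'}(g_\rho)=\mathbf 1\{u\preceq u'\}\cdot\mathbf 1\{w'<z\le v'\}. \tag{10}$$

For $\rho=\rho'$ this equals 1.

Conversely, suppose that (10) equals 1. Then $z,w',z',v'$ are all ancestors of $u$, so $z'\preceq z\preceq v'$. If $z\ne z'$, then (L1) for $I'$ gives $j>j'$, contrary to the ordering. Hence $z=z'$ and $j=j'$. If $u\ne u'$, then $u\prec u'\prec z$, and (L1) for $I$ gives $j'>j$, which is false. Hence $u=u'$, and (L2) gives $\rho=\rho'$.

The matrix $(\varphi_{\rho'}(g_\rho))$ is therefore triangular with unit diagonal. The $(k-1)\mu$ functions $g_\rho$ are linearly independent. □

We can now prove the main bound. It covers exact descriptions of $K(G)$. It also covers sufficient conditions for membership in $K(G)$, provided that they accept all of its points with coordinates 1 and 2.

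**Theorem 1.** Let $2n\le m\le n(n-1)/2$. There is a simple graph $G$ with $n$ vertices and $m$ edges, containing $H$, with the following property. If

$$K(G)\cap\{1,2\}^E\subseteq R\subseteq K(G),$$

then every formulation of $R$ of height at most $h$ has size at least

$$\frac{m\,\alpha(m,n)}{9(1+h^2)}. \tag{11}$$

In particular, every linear formulation of $K(G)$ has at least $m\,\alpha(m,n)/18$ inequalities.

**Proof.** Write $\alpha=\alpha(m,n)$. Each function $c(e)-c(u)$ with $u\in U(e)$ is nonnegative on $R$ and vanishes at the all-ones vector. Proposition 1 thus applies to these functions.

Suppose first that $\alpha\le9$, and take any $G$. For each chord choose one such function, and the point with weight 2 on this chord and 1 elsewhere. The resulting matrix is the identity of order $m-n+1>m/2$. By Proposition 1 the size exceeds $m/2$, which is at least (11).

Now let $\alpha>9$. Put $k=\alpha-2$, $d=\lfloor m/n\rfloor$ and $N=N(k,d)$. By (4),

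$$N\le A(\alpha-1,d)\le\log_2n.$$

Place $q=\lfloor n/N\rfloor\ge n/(2N)$ copies of $\Sigma(k,d)$ side by side. They form a $k$-layered system with at most $n-1$ nodes and $\mu=qdN/2$ threads. Since $d\ge2$, we have $d\ge 2m/(3n)$, and so

$$m/6\le\mu\le m/2.$$

Identify node $u$ with edge $u$ of $H$. For each thread $I$ add the chord $e_I$ with $U(e_I)=U(I)$. These chords are distinct, and $n-1+\mu\le m$. Add arbitrary further chords until there are $m$ edges.

For each column $J$ of (5), define weights on the path edges $u$ and the chords $e$ by

$$c_J(u)=2-\mathbf 1\{u\in J\},\qquad c_J(e)=2-\mathbf 1\{U(e)\subseteq J\}.$$

Then $c_J\in K(G)\cap\{1,2\}^E\subseteq R$. For $\rho=(I,j)$ we have $c_J(e_I)-c_J(u_\rho)=M(\rho,J)$. By Proposition 1 and Lemma 3, the size is at least

$$\frac{(\alpha-3)\,m}{6(1+h^2)}.$$

For $\alpha>9$ this is at least (11). □

## 4. Describing the penalties

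In the system defining $P(C)$ in [6], the weights appear only in the right-hand sides, and they appear linearly. Theorem 1 applies at once to all systems of this kind.

**Corollary 1.** Let $G$ be the graph of Theorem 1. Every formulation of $\{(c,p):c^p\in K(G)\}$ of height at most $h$ has size at least (11). In particular, suppose that a linear system with auxiliary variables describes $P(C)$ for all weights on $G$, has a fixed coefficient matrix, and has right-hand sides affine in the weights. Then it has at least $m\,\alpha(m,n)/18$ inequalities.

**Proof.** Regard the weights as variables and add the equations $p=0$. The result is a formulation of $K(G)$ with the same cones. □

This leaves open whether a smaller system could be built after the weights have been inspected. The next theorem excludes this for sparse graphs.

**Theorem 2.** For every $n$ with $\alpha(n,n)\ge4$ there is a graph with $n$ vertices and maximum degree 3, with weight 1 on $H$ and weight 2 on the chords, for which every formulation of $P(C)$ of height at most $h$ has size at least

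$$\frac{n\,(\alpha(n,n)-3)}{20(1+h^2)}. \tag{12}$$

In this graph $H$ is the unique shortest Hamiltonian path and the duality gap is zero.

**Proof.** Put $k=\alpha(n,n)-2\ge2$ and $N=N(k,1)$. The assumption on $n$ gives $\log_2n\ge A(3,1)=16$. By (4), $N\le\log_2n\le n/5$. Take $q=\lfloor n/(5N)\rfloor\ge n/(10N)$ copies of $\Sigma(k,1)$. They have $\mu=qN/2\ge n/20$ threads.

We build the path from *items*. For each node $u$, in increasing order, list:

1. one vertex for each thread starting at $u$, its *left terminal*;
2. a pair of adjacent vertices, whose edge is denoted by $f_u$;
3. one vertex for each thread ending at $u$, its *right terminal*.

Each terminal and each pair counts as one item. Insert a *spacer* vertex between consecutive items and at both ends. The items contain at most $3qN$ vertices, and there are at most $2qN$ spacers. Append further spacers to obtain $n$ vertices, and let $H$ visit the vertices in the listed order.

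Join the two terminals of each thread $I$ by a chord $e_I$. The maximum degree is 3. The edge $f_u$ lies between the ends of $e_I$ exactly when $u\in U(I)$. With the stated weights $H$ is the unique shortest spanning tree, which proves the last assertion of the theorem.

For a column $J$ of (5), define penalties $p_J$ to be

- $-\tfrac12$ at every spacer;
- $\tfrac12\,\mathbf 1\{u\notin J\}$ at both ends of $f_u$;
- $-\tfrac12\,\mathbf 1\{U(I)\subseteq J\}$ at both terminals of $I$.

The modified weights are

$$c^{p_J}(f_u)=2-\mathbf 1\{u\in J\},\qquad c^{p_J}(e_I)=2-\mathbf 1\{U(I)\subseteq J\}.$$

Every other edge of $H$ meets a spacer and has modified weight at most 1. Hence $p_J\in P(C)$.

For a row $\rho=(I,j)$ consider the affine function $p\mapsto c^p(e_I)-c^p(f_{u_\rho})$. It is nonnegative on $P(C)$, and its value at $p_J$ is $M(\rho,J)$. In particular it vanishes at $p_\emptyset$. Proposition 1 and Lemma 3 give (12). □

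For tours, let $\bar G$ be obtained from $G$ by adding a special vertex 0, adjacent to 1, to $n$ and possibly to other vertices. Let $\bar H=H\cup\{(0,1),(0,n)\}$. A *1-tree* is a spanning tree of $G$ together with two edges at 0. Denote by $\bar P(C)$ the set of penalties that make $\bar H$ a shortest 1-tree. Up to the numbering of vertices, this is the set in Theorem 5 of [6]. The numbers $n$ and $m$ still refer to $G$.

**Theorem 3.** The set $\bar P(C)$ always has a linear formulation of size $O(m\,\alpha(m,n))$. For every $n$ with $\alpha(n,n)\ge4$ there is a graph $\bar G$ of maximum degree 3, with weights 1 and 2 and unique shortest tour $\bar H$, for which every formulation of $\bar P(C)$ of height at most $h$ has size at least (12).

**Proof.** The tour $\bar H$ is a shortest 1-tree exactly when $H$ is a shortest spanning tree of $G$ and $(0,1),(0,n)$ are two lightest edges at 0. The second condition takes at most $2n$ inequalities, so Proposition 2 gives the upper bound.

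For the lower bound, take the graph of Theorem 2 and join 0 only to 1 and $n$, by edges of weight 1. The maximum degree stays 3, and $\bar H$ is the unique shortest tour. Now $\bar P(C)=\mathbf R\times P(C)$. A formulation of $\bar P(C)$ thus yields one of $P(C)$ with the same cones. □

## 5. Scope of the bounds and conclusions

The $O(mn)$ conditions of [6] can be reduced to $O(m\,\alpha(m,n))$, and in the settings of Corollary 1 and Theorem 2 no further asymptotic reduction is possible. The upper bound for the optimality conditions holds for every spanning tree. So, in the worst case, knowing that the tree is a Hamiltonian path saves at most a constant factor in the size of a formulation.

Theorem 1 can also be read without reference to graphs. The constraints $y_I\ge\max_{u\in I}x_u$, for $O(n)$ intervals $I$ of $[1,n]$, may require $\Omega(n\,\alpha(n,n))$ inequalities in any linear formulation. Yet all these maxima can be evaluated in linear time.

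The results concern the size of descriptions. They do not bound the time needed to compute tolerances or to find a single penalty vector. In the graphs of Theorem 2, for example, $p=0$ is feasible.

Two questions remain open. For a fixed weight matrix we have matched the upper bound only on sparse graphs, and we do not know whether $P(C)$ can require $\Omega(n^2)$ inequalities on a complete graph. Also, our bounds decrease with the height, so they give nothing superlinear for semidefinite blocks of unrestricted order.

## REFERENCES

[1] N. Alon, B. Schieber - "Optimal preprocessing for answering on-line product queries." Technical Report 71/87, Tel Aviv University, 1987.

[2] B. Chazelle, B. Rosenberg - "The complexity of computing partial sums off-line." *International Journal of Computational Geometry and Applications*, 1, 1991, 33-45.

[3] B. Dixon, M. Rauch, R. E. Tarjan - "Verification and sensitivity analysis of minimum spanning trees in linear time." *SIAM Journal on Computing*, 21, 1992, 1184-1192.

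[4] J. Gouveia, P. A. Parrilo, R. R. Thomas - "Lifts of convex sets and cone factorizations." *Mathematics of Operations Research*, 38, 2013, 248-264.

[5] M. Held, R. M. Karp - "The traveling-salesman problem and minimum spanning trees." *Operations Research*, 18, 1970, 1138-1162.

[6] M. Libura - "Sensitivity analysis for shortest Hamiltonian path and traveling salesman problems." Management Science Research Report MSRR 540, Carnegie Mellon University, 1988.

[7] S. Pettie - "Sensitivity analysis of minimum spanning trees in sub-inverse-Ackermann time." *Journal of Graph Algorithms and Applications*, 19, 2015, 375-391.

[8] J. Saunderson - "Limitations on the expressive power of convex cones without long chains of faces." *SIAM Journal on Optimization*, 30, 2020, 1033-1047.

[9] R. E. Tarjan - "Complexity of monotone networks for computing conjunctions." *Annals of Discrete Mathematics*, 2, 1978, 121-133.

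[10] R. E. Tarjan - "Applications of path compression on balanced trees." *Journal of the Association for Computing Machinery*, 26, 1979, 690-715.

[11] R. E. Tarjan - "Sensitivity analysis of minimum spanning trees and shortest path trees." *Information Processing Letters*, 14, 1982, 30-33.

[12] R. E. Tarjan - *Data Structures and Network Algorithms.* SIAM, 1983.

[13] M. Walter, S. Weltge - "Extended formulations for radial cones." arXiv:1805.10325, 2018.

[14] M. Yannakakis - "Expressing combinatorial optimization problems by linear programs." *Journal of Computer and System Sciences*, 43, 1991, 441-466.

[15] "A near-cubic lower bound on the extension complexity of the spanning tree polytope." arXiv:2612.14834, 2026.
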